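\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Uncertainty Shape and the Smoothed Number of Solutions in Variable-Sized Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable-sized robust optimization asks for a smallest set of solutions that contains a min-max optimum for every size of an uncertainty set of given shape. We study the expected cardinality of this set for problems with $n$ binary variables. The feasible set and the shape are arbitrary but fixed, and the nominal costs are drawn independently from densities on $[0,1]$ bounded by $\phi$. Known results on Pareto optima give the bound $O(n^2\phi)$.

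We prove the bounds $\tilde O(n^{3/2}\sqrt\phi)$ for hyperboxes and axis-parallel ellipsoids, and $\tilde O(n^2\sqrt\phi)$ for general ellipsoids. For polynomially bounded $\phi$, they are tight up to a factor $n^{o(1)}$ when $\phi\ge n$ and $\phi\ge n^2$, respectively, while arbitrary norm balls can require $\Omega(n^2\phi)$ solutions. The first two lower bounds rest on a locally decodable code over the reals of almost linear length. We also treat uncertainty sets that depend convexly on a fixed number of bounded size parameters, under a Lipschitz condition.
\end{abstract}

\section{Introduction}

Robust optimization protects a decision against all cost vectors from an uncertainty set $\cU$ (see \cite{KY97,ABV09}). For a combinatorial problem
\[ (\mathsf P)\qquad \min\{c^\top x: x\in\X\subseteq\{0,1\}^n\}, \]
the min-max approach solves $\min_{x\in\X}\max_{c\in\cU}c^\top x$. As the right size of $\cU$ is seldom known, Chassein and Goerigk \cite{CG18} proposed to fix only the nominal costs $\hat c$ and a convex shape $B$, and to solve
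\[ \mathsf P(\lambda)\qquad \min_{x\in\X}\ \max_{c\in\hat c+\lambda B}c^\top x \]
for all $\lambda\ge0$. Let $K$ be the smallest cardinality of a set that contains an optimal solution of every $\mathsf P(\lambda)$. This is the number of alternatives the decision maker has to look at. Up to a constant factor, it is also the number of problems solved by the algorithm of \cite{CG18}.

Whether the approach is viable therefore depends on $K$. Linear bounds are shown in \cite{CG18} for some special shapes. For general hyperboxes, however, $K$ can be superpolynomial already for shortest paths \cite{Car83}. In contrast, the case study in \cite{CG18} needs only $11$ paths for an ellipsoid on a road network with $19{,}570$ edges.

Smoothed analysis \cite{ST04} is designed for gaps of this kind. We use the model of Beier and V\"ocking \cite{BV04}. An instance is \emph{$\phi$-smooth} if $\X$ and $B$ are fixed, and the entries of $\hat c$ are then drawn independently from densities on $[0,1]$ that are bounded by $\phi\ge1$. For example, each nominal cost may carry uniform noise of width $1/\phi$. The shape is a modeling decision and is not perturbed.

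The best previous bound we know for this model counts all Pareto optima with respect to nominal costs and worst-case deviation. Their expected number is $O(n^2\phi)$ by Beier, R\"oglin and V\"ocking \cite{BRV07}. See \cite{BV04,BR10} for lower bounds and \cite{MO12,BR15} for more objectives. Extreme points of projections have been counted when the whole projection is random. Kelner and Nikolova \cite{KN07} give polynomial smoothed bounds, and Black and Criado \cite{BC24} show that a uniformly random planar projection of a $0/1$ polytope has $O(n)$ vertices in expectation. Bach and Huiberts \cite{BH25} obtain a square-root dependence on the inverse noise for linear programs with perturbed constraints and a random auxiliary objective.

In this paper we show that the smoothed value of $K$ depends on the class of shapes, and we determine its growth for the classes of \cite{CG18} that have no polynomial worst-case bound. Table~\ref{tab} lists the results, which are proved in Section~\ref{sec:all}. The lower bounds use specially constructed sets $\X$. Their main ingredient is a code that lets the same variables be reused at almost $n$ different orders of magnitude of $\lambda$.

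\begin{table}[ht]
\centering
\begin{tabular}{l|l|ll}
Shape & Upper bound & \multicolumn{2}{l}{Lower bound}\\ \hline
hyperbox, axis-parallel ellipsoid & $O(n^{3/2}\sqrt{\phi\log(n\phi)})$ & $n^{3/2-\varepsilon}\sqrt\phi$ & if $\phi\ge n$\\
ellipsoid & $O(n^{2}\sqrt{\phi\log(n\phi)})$ & $n^{2-\varepsilon}\sqrt\phi$ & if $\phi\ge n^2$\\
arbitrary norm ball & $O(n^2\phi)$ \cite{BRV07} & $\Omega(n^2\phi)$ &
\end{tabular}
\caption{The largest value of $\E[K]$ on $\phi$-smooth instances. Upper bounds hold for all $\phi\ge1$. Lower bounds hold for fixed $\varepsilon>0$, polynomially bounded $\phi$ and large $n$.}\label{tab}
\end{table}

The differences between the shapes come from the unbounded range of $\lambda$. In Section~\ref{sec:bounded} we allow a fixed number $p$ of size parameters in $[0,1]$. If the worst-case costs are concave and $O(n)$-Lipschitz in these parameters, then $O((n\sqrt\phi)^p)$ solutions suffice in expectation. This includes budgeted uncertainty and two-stage problems. Section~\ref{sec:con} concludes with open questions.

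\section{Variable-Sized Min-Max Optimization with Perturbed Costs}
\label{sec:all}

Let $n\ge2$, and let $B$ be compact and convex with $0\in B$. The objective of $\mathsf P(\lambda)$ is
\[ \hat c^\top x+\lambda f(x),\qquad\text{where } f(x)=\max_{\xi\in B}\xi^\top x. \]
We denote by $\ell\in[n]$ an upper bound on the number of ones in a feasible solution. For a vector $w$ and an index set $A$ we write $w(A)=\sum_{i\in A}w_i$.

Section~\ref{sec:iso} reduces upper bounds to a deterministic question. Hyperboxes are treated in Section~\ref{sec:box} and other norm balls in Section~\ref{sec:norm}.

\subsection{Relation to Isolated Solutions}
\label{sec:iso}

For later use, we begin with a more general objective $c^\top x+g(x,\lambda)$. Here $\lambda$ ranges over a closed set $\Lambda\subseteq\R^p$, and $g$ is a fixed function that is continuous in $\lambda$. We call $x\in\X$ \emph{$\delta$-isolated} for $c$ if there is a \emph{witness} $\lambda\in\Lambda$ with
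\[ c^\top y+g(y,\lambda)\ \ge\ c^\top x+g(x,\lambda)+\delta\qquad\text{for all }y\in\X\setminus\{x\}. \]
Let $I_\delta(c)$ be the set of these solutions. The set $I_0(\hat c)$ consists of all solutions that are optimal for some $\lambda$, so $K\le|I_0(\hat c)|$.

The next lemma uses the idea of Ta-Shma's proof \cite{TS15} of the isolation lemma \cite{MVV87}, which is to shift the costs in favor of an optimal solution.

\begin{lemma}\label{lem:transfer}
Let $\delta=1/(2n\phi)$. For every $\phi$-smooth instance,
\[ \E|I_0(\hat c)|\ \le\ e\cdot\max_{c\in[-\delta,1+\delta]^n}|I_\delta(c)|. \]
\end{lemma}
\begin{proof}
Let $\mu_i$ be the distribution of $\hat c_i$. Let $\nu_i$ be $\mu_i$ plus two atoms of mass $\phi\delta$, placed at $-\delta$ and $1+\delta$. Let $\mu$ and $\nu$ be the product measures. Then $\nu$ is supported on $[-\delta,1+\delta]^n$ and has total mass $(1+1/n)^n\le e$.

Every downward closed $H\subseteq\R$ satisfies $\mu_i(H)\le\nu_i(H-\delta)$. Indeed, $\mu_i(H\setminus(H-\delta))\le\phi\delta$, and if $\mu_i(H)>0$, then $H-\delta$ contains the atom at $-\delta$. Likewise, $\mu_i(H)\le\nu_i(H+\delta)$ for upward closed $H$.

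The set $N_x=\{c\in\R^n:x\in I_0(c)\}$ is a projection of a closed subset of $\R^{n+p}$, and hence $\sigma$-compact. It is downward closed in the coordinates with $x_i=1$ and upward closed in the others. Applying the two inequalities to one coordinate at a time, Fubini's theorem gives
\[ \mu(N_x)\le\nu(N_x'),\qquad\text{where } N'_x=N_x+\delta(\mathbf 1-2x). \]
For $y\neq x$ we have $(\mathbf 1-2x)^\top(y-x)=\|y-x\|_1\ge1$. Thus $c\in N'_x$ implies $x\in I_\delta(c)$, and each $c$ lies in at most $|I_\delta(c)|$ of the sets $N'_x$. Summing over $x$ proves the claim.
\end{proof}

We return to $g(x,\lambda)=\lambda f(x)$ and $\Lambda=[0,\infty)$. A step from one isolated solution to the next must use up either nominal costs or a range of $\ln\lambda$. A similar trade-off between edge lengths and angles is used for the simplex method in \cite{HLZ23,BH25}.

\begin{lemma}\label{lem:scales}
Let $R=4\ell n\phi$. Every $\phi$-smooth instance satisfies $\E|I_0(\hat c)|\le e(1+R)$. If the positive differences $f(x)-f(y)$ with $x,y\in\X$ are covered by $k$ intervals of the form $[b,\rho b]$, where $b>0$ and $\rho\ge1$ is common to all of them, then also
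\[ \E|I_0(\hat c)|\ \le\ e\Bigl(1+\sqrt{Rk\ln(e\rho R)}\Bigr). \]
\end{lemma}
\begin{proof}
Let $\delta=1/(2n\phi)$ and $c\in[-\delta,1+\delta]^n$. Different solutions in $I_\delta(c)$ have different witnesses, so we can list them as $x^1,\dots,x^m$ with witnesses $\lambda_1<\dots<\lambda_m$. For $i<m$ put $a_i=c^\top(x^{i+1}-x^i)$ and $b_i=f(x^i)-f(x^{i+1})$. Isolation gives
\begin{equation}\label{eq:iso}
a_i-\lambda_ib_i\ge\delta\qquad\text{and}\qquad\lambda_{i+1}b_i-a_i\ge\delta.
\end{equation}
Adding the two inequalities shows that $b_i>0$, and therefore $a_i\ge\delta$. Moreover, $\sum_i a_i\le(1+2\delta)\ell\le R\delta$. Hence $m-1\le R$.

Put $r_i=a_i/b_i$. By \eqref{eq:iso}, we have $r_i<\lambda_{i+1}$ and $\lambda_i\le r_i(1-\delta/a_i)\le r_ie^{-\delta/a_i}$. The intervals $[\ln r_i-\delta/a_i,\ \ln r_i]$ are therefore pairwise disjoint. If $b_i\in[b,\rho b]$, then the $i$th interval lies in
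\[ \Bigl[\ln\frac{\delta}{\rho b}-1,\ \ln\frac{R\delta}{b}\Bigr], \]
which has length $\ln(e\rho R)$. By the Cauchy--Schwarz inequality,
\[ (m-1)^2\le\Bigl(\sum_i\frac{a_i}{\delta}\Bigr)\Bigl(\sum_i\frac{\delta}{a_i}\Bigr)\le Rk\ln(e\rho R). \]
Both claims now follow from Lemma~\ref{lem:transfer}.
\end{proof}

The proof works for any function $f:\X\to\R$. The first bound has the order known from \cite{BRV07}.

\subsection{Hyperbox-Shaped Uncertainty}
\label{sec:box}

Let $B=\prod_i[-d_i,d_i]$ with $d\ge0$, so that $f(x)=d^\top x$. This is the case of variable growth in \cite{CG18}.

\subsubsection{Upper Bound}

The signed sums of $D$ numbers can occupy only few orders of magnitude. The following is a variant of a lemma of Goemans (see \cite{Rad98}).

\begin{lemma}\label{lem:sums}
For every $d\in\R^D$, the positive values of $d^\top z$ with $z\in\{-1,0,1\}^D$ are covered by at most $2D$ intervals of the form $[b,10Db]$.
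\end{lemma}
\begin{proof}
Let $T=5D$. Repeatedly take the largest uncovered value $b_i=d^\top z^i$ and cover $[b_i/(2T),b_i]$. Suppose that this lasts for $2D$ steps. Since $b_{i+1}<b_i/(2T)$, the numbers $\sum_i\alpha_ib_i$ with $\alpha\in\{0,\dots,T-1\}^{2D}$ are pairwise distinct. So are the $T^{2D}$ integer vectors $\sum_i\alpha_iz^i$. But each of their $D$ entries takes at most $4DT<T^2$ values, a contradiction.
\end{proof}

\begin{theorem}\label{thm:boxup}
Every $\phi$-smooth instance with a hyperbox satisfies
\[ \E[K]\le\E|I_0(\hat c)|=O\bigl(n\sqrt{\ell\phi\log(n\phi)}\bigr). \]
If $d\in\{0,\dots,F\}^n$ for an integer $F\ge1$, the bound $O(\sqrt{n\ell\phi\log(n\phi F)})$ holds as well.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sums}, we may use Lemma~\ref{lem:scales} with $k=2n$ and $\rho=10n$. In the integer case we may take $k=1$ and $\rho=nF$.
\end{proof}

\paragraph{Application to the shortest path problem.}
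In a graph with $N$ nodes and $M$ edges, we have $n=M$ and can take $\ell\le N$. The recursive procedure of \cite{CG18} finds a smallest solution set with $O(K)$ shortest path computations. On $\phi$-smooth instances it thus needs $O(M\sqrt{N\phi\log(M\phi)})$ runs of Dijkstra's algorithm in expectation, for every hyperbox. If the deviations are integers of polynomial magnitude, $O(\sqrt{MN\phi\log(M\phi)})$ runs suffice.

\subsubsection{Lower Bound}

To match Theorem~\ref{thm:boxup}, we look for a vector $d$ with almost $n$ orders of magnitude, and with almost $n$ disjoint exchanges of variables at each of them. Each exchange must cancel exactly at all other orders of magnitude. The next lemma provides this.

\begin{lemma}\label{lem:code}
Fix $\eta\in(0,1/2)$. Let $n$ be sufficiently large and $m=\lceil n^{1-\eta}\rceil$. There are a set $V$ with $|V|\le n/4$ and vectors $w^0,\dots,w^{m-1}\in[0,1]^V$ with the following property. For each $j$ there are $2m$ pairwise disjoint sets $A_{j,i},A'_{j,i}\subseteq V$, $i\in[m]$, of equal cardinality, such that
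\[ w^{j'}(A_{j,i})-w^{j'}(A'_{j,i})=\begin{cases}1&\text{if }j'=j,\\0&\text{otherwise.}\end{cases} \]
\end{lemma}
\begin{proof}
Fix an integer $r\ge2$, depending only on $\eta$, and put $k=r^2$. Let $h$ be the largest integer with $(2kh^{r+1})^{k+1}\le n/4$. Choose a prime $\pi$ with $kh^{r+1}<\pi\le2kh^{r+1}$, and let $V=\F_\pi\times\F_\pi^k$.

The squared Euclidean norm takes at most $kh^{2r}$ values on $\{0,\dots,h^r-1\}^k$. So there is a set $\Sigma$ of at least $h^{r(k-2)}/k$ such vectors with a common norm. Write each $\chi\in\Sigma$ in base $h$ as
\[ \chi=\sum_{i=0}^{r-1}h^i\chi^{(i)},\qquad\chi^{(i)}\in\{0,\dots,h-1\}^k. \]
Define a linear form on $V$ and a subspace of $V$ by
\[ L_\chi(v_0,v)=v_0+\chi^\top v,\qquad W_\chi=\operatorname{span}\bigl\{(-\chi^\top\chi^{(i)},\ \chi^{(i)}):0\le i<r\bigr\}. \]

We claim that for $\psi\in\Sigma$, the form $L_\psi$ vanishes on $W_\chi$ if and only if $\psi=\chi$. Its value at the $i$th generator is $(\psi-\chi)^\top\chi^{(i)}$ modulo $\pi$, which is zero if $\psi=\chi$. Conversely, these integers have absolute value at most $kh^{r+1}<\pi$. If they all vanish modulo $\pi$, they vanish as integers, and so $(\psi-\chi)^\top\chi=0$. Then
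\[ \|\psi-\chi\|_2^2=\|\psi\|_2^2-\|\chi\|_2^2-2(\psi-\chi)^\top\chi=0, \]
which proves the claim.

Let $w^\chi$ be the indicator vector of $\ker L_\chi$, divided by $|W_\chi|$. The kernel splits into at least $\pi^{k-r}$ cosets $A$ of $W_\chi$. Pair each of them with $A'=A+(1,0)$. All these sets are disjoint, $w^\chi(A)=1$, and $w^\chi(A')=0$. For $\psi\neq\chi$, the claim shows that $L_\psi$ has exactly $|W_\chi|/\pi$ zeros on every coset of $W_\chi$. Hence $w^\psi(A)=w^\psi(A')$.

For fixed $r$ we have $h^{(r+1)(k+1)}=\Theta(n)$, and thus
\[ |\Sigma|=\Omega\Bigl(n^{\frac{r(k-2)}{(r+1)(k+1)}}\Bigr),\qquad\pi^{k-r}=\Omega\Bigl(n^{\frac{k-r}{k+1}}\Bigr). \]
Both exponents exceed $1-\eta$ if $r$ is large enough. We keep $m$ vectors and $m$ pairs for each.
\end{proof}

\noindent\textbf{Remark:} The map $z\mapsto\sum_jz_jw^j$ is a locally decodable code over the reals, in the sense that every $z_j$ can be read from $m$ disjoint sets of positions with coefficients $\pm1$. The construction follows matching vector codes \cite{Yek08,Efr12,DGY11} and uses Behrend's sphere argument \cite{Beh46}. The step we add is to split $\chi$ into digits and to decode on a subspace instead of a line. This lets the prime be only slightly larger than the entries of $\chi$, which makes the length almost linear.

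\medskip
We now turn the code into instances. The parameter $G$ is needed only for ellipsoids.

\begin{lemma}\label{lem:chain}
Fix $\eta\in(0,1/2)$ and $\gamma\ge1$. Let $n$ be sufficiently large, $m=\lceil n^{1-\eta}\rceil$, $J,G\in[m]$ and $nG\le\phi\le n^\gamma$. There are a set $\X\subseteq\{0,1\}^n$, $\phi$-smooth costs $\hat c$ and a function $q$ with the following properties.
\begin{enumerate}
\item[(I)] One variable $x_0$ equals $1$ throughout $\X$, and $q$ is a quadratic form in the other variables.
\item[(II)] If $G=1$, there is $d\ge0$ with $d_0=0$ such that $q(x)-d^\top x$ is constant on $\X$ and $d^\top x\le3n$ on $\X$.
\item[(III)] Almost surely, at least $2^{-8}m\sqrt{GJ\phi}$ solutions are the unique minimizer of $\hat c^\top x+\lambda q(x)$ for some $\lambda\in[0,2^{GJ}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[ \sigma=\frac1\phi,\qquad\tau=\frac{\sigma n}{m},\qquad\kappa=\Bigl\lfloor2^{-7}\sqrt{\frac{\phi}{GJ}}\Bigr\rfloor,\qquad\theta=\frac1{16\kappa},\qquad a=\frac{2\tau}{\theta}=32\kappa\tau. \]
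Since $\phi/(GJ)\ge n/m$ is large, we have $\kappa\ge2^{-8}\sqrt{\phi/(GJ)}\ge1$. Also, $a\le n/(4m\sqrt\phi)\le1/4$.

\medskip\noindent\textit{Step 1: A convex chain.}
We use $\kappa GJ$ \emph{stages} $s=(gJ+j)\kappa+r$, where $0\le g<G$, $0\le j<J$ and $0\le r<\kappa$. We call $g$ the \emph{group} of $s$. Put
\[ \lambda_s=2^{gJ+j}(1+r/\kappa),\qquad a_s=a(1+r/\kappa),\qquad\Lambda_s=[(1-\theta)\lambda_s,(1+\theta)\lambda_s]. \]
Then $a\le a_s\le2a$, $\lambda_{s+1}\ge(1+8\theta)\lambda_s$ and $\Lambda_s\subseteq[0,2^{(g+1)J}]$.

Consider the polygonal chain in the $(C,D)$-plane that starts at the origin and whose $s$th edge is the vector $3ma_s(1,-1/\lambda_s)$. Its horizontal length is at most
\[ 6ma\kappa GJ=192\kappa^2GJ\sigma n\le n/80. \]
For $0\le k\le m$, let $(C_{s,k},D_{s,k})$ be the point at the fraction $(m+k)/(3m)$ of edge $s$. These points subdivide the middle third of the edge. When $k$ grows by one, $C$ increases by $a_s$ and $D$ decreases by $a_s/\lambda_s=a2^{-gJ-j}$.

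Let $\lambda\in\Lambda_s$. Along edge $s'$, the value $C+\lambda D$ changes at the rate $1-\lambda/\lambda_{s'}$ per unit of $C$. This rate lies in $[-\theta,\theta]$ for $s'=s$. It is at least $7\theta/(1+8\theta)\ge4\theta$ for $s'>s$, and at most $-7\theta+8\theta^2\le-4\theta$ for $s'<s$. To reach the middle third of another edge from the nearer end of the middle third of edge $s$, we cover a horizontal distance of at most $2ma$ on edge $s$ and at least $ma$ on other edges. The value increases by at least $4\theta ma-2\theta ma=4\sigma n$. Hence
\begin{equation}\label{eq:gap}
C_{s',k'}+\lambda D_{s',k'}\ \ge\ \min_k(C_{s,k}+\lambda D_{s,k})+4\sigma n\qquad\text{for all }\lambda\in\Lambda_s,\ s'\ne s\text{ and }k'.
\end{equation}

\medskip\noindent\textit{Step 2: The instance.}
Each variable has a base cost $\bar c_i$ and a weight $d_i$, which are zero unless specified. There are five kinds of variables.
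\begin{enumerate}
\item[(a)] One variable for each element $v$ of the set $V$ from Lemma~\ref{lem:code}, with weight $d_v=a\sum_{j<J}2^{-j}w^j_v\le1$.
\item[(b)] For each $i\in[m]$, a block of $\lceil\log_2(2\kappa)\rceil$ variables with base costs $32\tau,64\tau,128\tau,\dots$. These are at most $2a\le1/2$, and every $a_s=32\tau(\kappa+r)$ is a subset sum.
\item[(c)] $\lfloor n/4\rfloor$ variables of base cost $1/2$, and $\lceil\log_2\phi\rceil$ variables with base costs $1/2,1/4,\dots$. Every number in $[0,n/80]$ can be rounded up to a subset sum with error at most $\sigma$.
\item[(d)] $J+\lceil\log_2(4n\phi)\rceil$ variables with weights $\sigma2^{-J},\sigma2^{1-J},\dots$. Every number in $[0,2n]$ can be rounded up to a subset sum with error at most $\sigma2^{-J}$.
\item[(e)] The variables $x_0$ and $y_0,\dots,y_{G-1}$.
\end{enumerate}
These are at most $n/2+O(m\log n)\le n$ variables. Any remaining variables are fixed to zero. We draw $\hat c_i$ uniformly from $[\bar c_i,\bar c_i+\sigma]\subseteq[0,1]$.

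Within group $g$ the chain descends by at most $2^{-gJ}n$. So we can choose $\beta_g$ such that $2^{gJ}(D_{s,k}-\beta_g)\in[n,2n]$ for all stages $s$ of this group and all $k$. Define
\[ q(x)=\sum_{g<G}y_g\bigl(\beta_gy_g+2^{-gJ}d^\top x\bigr). \]
The set $\X$ consists of one vector $x(s,u)$ for each stage $s=(gJ+j)\kappa+r$ and each $u\in\{0,1\}^m$. It selects the following variables:
\begin{itemize}
\item for each $i$ with $u_i=0$, the set $A_{j,i}$;
\item for each $i$ with $u_i=1$, the set $A'_{j,i}$ and the subset of the $i$th block of kind (b) with base cost $a_s$;
\item a subset of kind (c), depending only on $s$, whose base cost is $C_{s,0}$ rounded up;
\item a subset of kind (d), depending only on $s$, whose weight is the number $2^{gJ}(D_{s,0}-\beta_g)-\sum_id(A_{j,i})\in[0,2n]$ rounded up;
\item the variables $x_0$ and $y_g$.
\end{itemize}
By Lemma~\ref{lem:code}, $d(A_{j,i})-d(A'_{j,i})=a2^{-j}$. Switching $u_i$ from $0$ to $1$ therefore raises the base cost by exactly $a_s$ and lowers $q$ by exactly $a_s/\lambda_s$. With $k=\|u\|_1$, we obtain
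\begin{equation}\label{eq:err}
0\le\hat c^\top x(s,u)-C_{s,k}\le\sigma(n+1),\qquad0\le q(x(s,u))-D_{s,k}\le\sigma2^{-(g+1)J}.
\end{equation}
Property (I) holds by construction. Property (II) follows from the definition of $q$, the choice of $\beta_0$ and \eqref{eq:err}.

\medskip\noindent\textit{Step 3: Counting optimal solutions.}
Let $\lambda\in\Lambda_s$. By \eqref{eq:err}, no solution has an objective value below the value $C+\lambda D$ of its point on the chain. Solutions of stage $s$ exceed this value by at most $\sigma(n+2)<4\sigma n$. By \eqref{eq:gap}, no solution of another stage is optimal.

Within stage $s$, the objective is
\[ \sum_{i\in[m]}u_i\bigl(\zeta_i-\lambda a_s/\lambda_s\bigr) \]
plus a term that does not depend on $u$. Here $\zeta_i$ is the change in $\hat c^\top x$ caused by switching $u_i$. A switch changes at most $|V|/m+O(\log n)\le n/m$ variables, so $|\zeta_i-a_s|\le\tau$. Different switches change disjoint nonempty sets of variables, so the $\zeta_i$ are almost surely distinct.

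As $\lambda$ runs through $\Lambda_s$, the number $\lambda a_s/\lambda_s$ covers $[a_s-2\tau,a_s+2\tau]$, because $\theta a_s\ge2\tau$. It thus passes all $\zeta_i$ one at a time, and $m+1$ solutions of stage $s$ occur as unique minimizers. Over all stages this gives $\kappa GJ(m+1)\ge2^{-8}m\sqrt{GJ\phi}$ different solutions.
\end{proof}

\begin{theorem}\label{thm:boxlow}
Fix $\varepsilon>0$ and $\gamma\ge1$. For all sufficiently large $n$ and $n\le\phi\le n^\gamma$, there is a $\phi$-smooth instance with a hyperbox such that $K\ge n^{3/2-\varepsilon}\sqrt\phi$ almost surely.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $G=1$, $J=m$ and $\eta<\min\{\varepsilon,1\}/2$, and take the hyperbox given by $d$. A unique minimizer belongs to every set that covers all $\lambda\ge0$. Hence $K\ge2^{-8}m^{3/2}\sqrt\phi$.
\end{proof}

\subsection{Norm Balls}
\label{sec:norm}

Among the norms considered in \cite{CG18}, the generalized infinity norm gives a hyperbox, and the generalized Manhattan norm always has $K\le n$. We treat the other two, and then arbitrary norms.

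We use the following observation for lower bounds. Let $U(f)$ be the number of solutions that uniquely minimize $\hat c^\top x+\lambda f(x)$ for some $\lambda\ge0$. Then $K\ge U(f)$, and $U$ does not change if we add a constant to $f$ or multiply it by a positive number. If $f_\omega\to f$ on $\X$ as $\omega\to\infty$, then a unique minimizer for $f$ remains one for all large $\omega$. Fatou's lemma yields
\begin{equation}\label{eq:fatou}
\liminf_{\omega\to\infty}\E[U(f_\omega)]\ge\E[U(f)].
\end{equation}

For upper bounds we remove the square root as in \cite{CG18}.

\begin{lemma}\label{lem:root}
Let $q:\X\to\R_{\ge0}$ and $\lambda\ge0$. If $x$ minimizes $\hat c^\top y+\lambda\sqrt{q(y)}$ over $y\in\X$ and $q(x)>0$, then $x$ minimizes $\hat c^\top y+\lambda'q(y)$ for some $\lambda'\ge0$.
\end{lemma}
\begin{proof}
Take $\lambda'=\lambda/(2\sqrt{q(x)})$. By concavity of the square root,
\[ \lambda'(q(y)-q(x))\ge\lambda\bigl(\sqrt{q(y)}-\sqrt{q(x)}\bigr)\ge\hat c^\top(x-y). \qedhere \]
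\end{proof}

\subsubsection{Generalized Euclidean Norm}

Here $B=\{\xi:\sum_i\xi_i^2/d_i\le1\}$ with $d>0$ is an axis-parallel ellipsoid, and $f(x)=\sqrt{d^\top x}$ on binary vectors.

\begin{theorem}
Every $\phi$-smooth instance with a generalized Euclidean norm satisfies $\E[K]=O(n\sqrt{\ell\phi\log(n\phi)})$. For fixed $\varepsilon>0$ and $\gamma\ge1$, sufficiently large $n$ and $n\le\phi\le n^\gamma$, there is such an instance with $\E[K]\ge n^{3/2-\varepsilon}\sqrt\phi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:root}, every optimal solution other than $x=0$ is counted in Theorem~\ref{thm:boxup}. This gives the upper bound.

For the lower bound, take the instance of Theorem~\ref{thm:boxlow} for $\varepsilon/2$. Replace $d_0$ by $\omega^2$ and every other $d_i$ by $d_i+1/\omega$. The resulting functions satisfy $2\omega(f_\omega(x)-\omega)\to d^\top x$ on $\X$. By \eqref{eq:fatou}, a sufficiently large $\omega$ proves the claim.
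\end{proof}

\subsubsection{Ellipsoidal Norm}

Now $B=\{\xi:\xi^\top Q^{-1}\xi\le1\}$ with $Q\succ0$, and $f(x)=\sqrt{x^\top Qx}$.

\begin{theorem}
Every $\phi$-smooth instance with an ellipsoidal norm satisfies $\E[K]=O(n^{3/2}\sqrt{\ell\phi\log(n\phi)})$. For fixed $\varepsilon>0$ and $\gamma\ge2$, sufficiently large $n$ and $n^2\le\phi\le n^\gamma$, there is such an instance with $\E[K]\ge n^{2-\varepsilon}\sqrt\phi$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:root}, it suffices to count the optimal solutions for $x^\top Qx$ in place of $f$, and to add one for $x=0$. Every difference $x^\top Qx-y^\top Qy$ is a combination of the $n^2$ entries of $Q$ with coefficients in $\{-1,0,1\}$. By Lemma~\ref{lem:sums}, we may apply Lemma~\ref{lem:scales} with $k=2n^2$ and $\rho=10n^2$. This gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:chain} with $G=J=m$ and $\eta<\min\{\varepsilon,1\}/2$. Then $U(q)\ge2^{-8}m^2\sqrt\phi$ almost surely. Choose $\alpha$ such that $q(x)+\alpha\sum_{i\ne0}x_i^2$ is positive definite in the variables other than $x_0$. Define the symmetric matrix $Q_\omega$ by
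\[ x^\top Q_\omega x=q(x)+\alpha\sum_{i\neq0}(x_i^2-x_0x_i)+\omega^2x_0^2. \]
By the Schur complement criterion, $Q_\omega\succ0$ for large $\omega$. The sum vanishes on $\X$, so $f_\omega=\sqrt{\omega^2+q}$ there, and $2\omega(f_\omega-\omega)\to q$. The claim follows from \eqref{eq:fatou}.
\end{proof}

\subsubsection{Arbitrary Norms}

Without a restriction on the shape, robust solutions can be as numerous as Pareto optima. The first part of the next proof adapts the lower bounds for Pareto optima in \cite{BV04,BR10}.

\begin{theorem}
Every $\phi$-smooth instance satisfies $\E[K]=O(\ell n\phi)$. For fixed $\gamma\ge1$, sufficiently large $n$ and $1\le\phi\le n^\gamma$, there is a $\phi$-smooth instance with a norm ball $B$ and $\E[K]=\Omega(n^2\phi)$.
\end{theorem}
\begin{proof}
The upper bound is part of Lemma~\ref{lem:scales}. For the lower bound, let $\sigma=1/\phi$ and $m=\lfloor n/4\rfloor$. A solution consists of $x_0=1$, an arbitrary vector $u\in\{0,1\}^m$, and a label for a stage $s\in\{0,\dots,\lfloor\phi/240\rfloor\}$. The label is a fixed set of variables of kind (c) from Lemma~\ref{lem:chain}, with base cost $3\sigma ns$ rounded up. If there is only one stage, we omit the label variables. All other base costs are zero, and we add uniform noise from $[0,\sigma]$. Every solution is then cheaper than all solutions of later stages.

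Let $\operatorname{rk}(x)\in\{1,2,\dots\}$ be the rank of $x$ in the lexicographic order of the pairs $(s,\sum_i2^iu_i)$. Call $x$ a \emph{record} if it is strictly cheaper than all solutions of higher rank. To count records within a stage, measure costs in units of $\sigma$. Let $Z_i$ be the set of costs of $u$ over all records when only $u_1,\dots,u_i$ are present. If $z$ is the cost of $u_{i+1}$, then
\[ Z_0=\{0\},\qquad Z_{i+1}=(Z_i\cap[0,z))\cup(z+Z_i), \]
where $z$ is uniform on $[0,1]$ and independent of $Z_i$. By induction, $0\in Z_i$ almost surely, and the expected counting measure of $Z_i$ on $(0,1]$ has constant density $i$. Indeed, given $z$, the recursion preserves this density and adds one point at $z$. Thus $\E|Z_{i+1}|=\E|Z_i|+1+i/2$, and $\E|Z_m|\ge m^2/4$. The expected number of records over all stages is $\Omega(n^2\phi)$.

Let $f_\omega(x)=\omega^{-2\operatorname{rk}(x)}$ for $\omega\ge1$. For all large $\omega$, a record $x$ uniquely minimizes $\hat c^\top y+\lambda f_\omega(y)$ at $\lambda=\omega^{2\operatorname{rk}(x)-1}$, since it pays $1/\omega$ in the second term, while solutions of lower rank pay at least $\omega$. By Fatou's lemma, $\E[U(f_\omega)]=\Omega(n^2\phi)$ for some $\omega$.

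It remains to find the norm. Since $x_0$ is fixed to $1$, for each $x\in\X$ there is a vector $\xi^x$ with $(\xi^x)^\top y=n+f_\omega(x)-\|x-y\|_1$ for all $y\in\X$. The convex hull $B$ of $[-1,1]^n$ and all vectors $\pm\xi^x$ is the unit ball of a norm. As $0\le f_\omega\le1$, it satisfies $\max_{\xi\in B}\xi^\top y=n+f_\omega(y)$ on $\X$.
\end{proof}

\section{Bounded Sizes and Several Size Parameters}
\label{sec:bounded}

\subsection{General Discussion}

We now let the uncertainty set be $\hat c+B_\lambda$ with $\lambda\in[0,1]^p$. The sets $B_\lambda$ are nonempty and need not be multiples of one shape. If $\{(\lambda,\xi):\xi\in B_\lambda\}$ is compact and convex, then
\[ g(x,\lambda)=\max_{\xi\in B_\lambda}\xi^\top x \]
is concave in $\lambda$. The same holds for two-stage problems with first-stage costs $\hat c$ and
\[ g(x,\lambda)=\max_{\xi\in B_\lambda}\ \min_{y\in\mathcal Y(x)}(c'+\xi)^\top y, \]
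where $c'$ is fixed and $\emptyset\ne\mathcal Y(x)\subseteq\{0,1\}^n$.

An example is budgeted uncertainty \cite{BS04} in which both the interval lengths and the budget vary:
\[ B_\lambda=\Bigl\{(d_iz_i)_{i\in[n]}:0\le z_i\le\lambda_1,\ \sum_iz_i\le n\lambda_2\Bigr\},\qquad d\in[0,1]^n. \]
Here both versions of $g$ are $n$-Lipschitz in each parameter. In this section, $K$ is the smallest cardinality of a set that contains a minimizer of $\hat c^\top x+g(x,\lambda)$ for every $\lambda\in[0,1]^p$.

\subsection{Number of Solutions}

We combine Lemma~\ref{lem:transfer} with a packing argument in the style of Dudley \cite{Dud74}.

\begin{theorem}
Let $g$ be fixed, and let $g(x,\cdot)$ be concave and $L$-Lipschitz on $[0,1]^p$ in the Euclidean norm for every $x\in\X$, where $L>0$. For $\phi$-smooth costs,
\[ \E[K]\le e\Bigl(1+\bigl(1+\tfrac12\sqrt p\bigr)\sqrt{nL\phi}\Bigr)^p. \]
For fixed $p$, $\varepsilon>0$ and $\gamma\ge1$, sufficiently large $n$ and $n\le\phi\le n^\gamma$, there is such an instance with $L=6n$ and $K\ge(n^{1-\varepsilon}\sqrt\phi)^p$ almost surely.
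\end{theorem}
\begin{proof}
Let $\delta=1/(2n\phi)$ and fix $c$. For $x\in I_\delta(c)$, choose a witness $\lambda^x$ and a supergradient $s^x$ of $g(x,\cdot)$ at $\lambda^x$ with $\|s^x\|_2\le L$. At boundary points, such a supergradient arises as a limit from the interior. For different $x,y\in I_\delta(c)$, adding the two isolation inequalities gives
\[ 2\delta\le g(x,\lambda^y)-g(x,\lambda^x)+g(y,\lambda^x)-g(y,\lambda^y)\le(s^x-s^y)^\top(\lambda^y-\lambda^x). \]
Since $\|v+w\|_2^2\ge4v^\top w$, the points $L\lambda^x-s^x$ have pairwise distance at least $\sqrt{8L\delta}$. They lie in a ball of radius $L(1+\sqrt p/2)$. Comparing volumes shows that
\[ |I_\delta(c)|\le\Bigl(1+\frac{2L(1+\sqrt p/2)}{\sqrt{8L\delta}}\Bigr)^p, \]
and Lemma~\ref{lem:transfer} gives the upper bound.

For the lower bound, take the Cartesian product of $p$ independent instances from Lemma~\ref{lem:chain}, each with $\lfloor n/p\rfloor$ variables, $G=J=1$ and $\eta<\min\{\varepsilon,1\}/2$. Let $g(x,\lambda)=\sum_{k\in[p]}2\lambda_kd^\top x^{(k)}$, where $x^{(k)}$ is the $k$th part of $x$. This is the worst-case deviation for a hyperbox whose parts grow separately, and it is $6n$-Lipschitz by (II). The problem splits into its $p$ parts, so the numbers of unique minimizers in (III) multiply.
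\end{proof}

\section{Conclusion and Further Research}
\label{sec:con}

We have studied how many solutions variable-sized min-max optimization needs when only the nominal costs are perturbed. For polynomially bounded $\phi\ge n^2$, the largest expected number is $n^{3/2+o(1)}\sqrt\phi$ for hyperboxes and axis-parallel ellipsoids, $n^{2+o(1)}\sqrt\phi$ for general ellipsoids, and $\Theta(n^2\phi)$ for arbitrary norms. In this range, the usual shapes need polynomially fewer solutions than the count of Pareto optima suggests, and correlations can cost a factor of about $\sqrt n$.

Two questions remain open. Our lower bounds do not cover $\phi<n$ for hyperboxes or $\phi<n^2$ for ellipsoids, where the true growth may be smaller. They also use feasible sets built for the purpose, so better upper bounds may hold for shortest paths, assignments or other specific problems.

\end{document}
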